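# AN ELEMENTARY PROOF OF THE FULL-FIELD CERTIFICATE FOR BLOCK-RECURSIVE OUTPUT CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block-Recursive Output Correction (BROC) repairs the forecasts of a frozen PDE surrogate by ridge regression on sparse, delayed, and noisy readings. Its main theorem is a finite-sample certificate of improvement over the whole future field, stated in a deterministic form and a high-probability form. The existing proof uses a resolvent identity, matrix and scalar Bernstein inequalities, a comparison theorem for sampling without replacement, and union bounds over entries and blocks. We prove both forms without these tools. The deterministic form follows by subtracting two normal equations and expanding a square. For the high-probability form, pairing observed with unobserved locations reduces sampling error to a sum with random signs, so one short lemma controls both sampling and measurement noise. The proof is self-contained and needs no extra hypotheses. It also gives explicit sampling bounds that contain no dimension factor and vanish under dense sensing.

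## 1 INTRODUCTION

A correction fitted at a few sensors in the past is useful only if it also works elsewhere and later. Anonymous (2027), called *the source* below, gives a sufficient condition for this to happen with BROC. The reduction in future risk is at least a signal term minus penalties for drift and estimation error. This certificate is Theorem 7 of the source, displayed there as Equation 9. Corollaries 2 and 3 of the source give its high-probability form under random sensing.

Most of the machinery behind the certificate serves to bound three random matrices: the sampling error of the feature moments, the sampling error of the feature–residual moments, and the measurement noise. The source uses a different concentration argument for each.

Our starting point is that one argument suffices. All three matrices are built from outer products, and an outer product has the same Frobenius and spectral norm. We can therefore work in the Frobenius norm, where a matrix is just a vector and scalar estimates combine by convexity.

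This paper makes three contributions:

- We prove the deterministic certificate, with its exact constants, without comparing matrix inverses.
- We derive the high-probability certificate from one exponential-moment estimate, proved here from the Gaussian integral and Jensen's inequality.
- We obtain stronger sampling bounds from the same argument. The factor $\sqrt{dq}$, the logarithms of the dimension and block count, and the second-order Bernstein terms all disappear.

## 2 RELATED WORK

**Residual correction.** The algorithm, the certificate, and the split of its proof into drift and estimation error are due to Anonymous (2027). That is the only earlier proof of the certificate known to us. Fujimoto & Nishi (2026) study related recursive ridge correctors for frozen time-series forecasters.

**Ridge regression.** Subtracting normal equations is a standard way to compare empirical and population ridge solutions (Smale & Zhou, 2007). The source uses a similar subtraction for its Theorem 3, though not for the certificate. Measuring covariance error in the Hilbert–Schmidt norm is also classical (De Vito et al., 2005). Mourtada & Rosasco (2022) share our aim of avoiding matrix concentration, but they bound expected risk for independent samples from a well-specified model.

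**Sampling without replacement.** The source combines the matrix Bernstein inequality (Tropp, 2012) with the comparison principle of Hoeffding (1963), in the matrix form of Gross & Nesme (2010). Finite-population corrections go back to Serfling (1974), and Schneider (2016) gives vector-valued versions. Our Lemma 2 is an inequality of this known type. Its proof uses the pair-swapping symmetrization of permutation statistics (Dümbgen, 1998; Kim et al., 2022, Section 6). The Gaussian integral in Lemma 1 is a textbook device (Wainwright, 2019, Chapter 2). We claim none of these techniques as new. Our contribution is to combine them into a short, complete proof of the certificate.

## 3 BLOCK-RECURSIVE OUTPUT CORRECTION

### 3.1 Forecast and Residual Representation

Fix a decision time at which $k\ge1$ observation blocks have matured. Number them $s=1,\dots,k$ in the order in which they were incorporated, which allows arbitrary delays. Block $s$ has $N_s$ locations. Location $j$ carries a frozen forecast $z_{s,j}\in\mathbb R^q$, a clean residual $r_{s,j}\in\mathbb R^q$, and a feature vector $\varphi_{s,j}=[1;z_{s,j}]\in\mathbb R^d$, where $d=q+1$. On a set $S_s$ of $m_s\ge1$ locations, the sensors reveal $r_{s,j}+\varepsilon_{s,j}$.

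A matrix $U\in\mathbb R^{d\times q}$ corrects a forecast by adding $U^\top\varphi$. With $\mathbb E_+$ denoting the average over a complete clean future field, write

$$\mathcal R(U)=\mathbb E_+\|r-U^\top\varphi\|^2,\qquad \Sigma^+=\mathbb E_+[\varphi\varphi^\top],\qquad K^+=\mathbb E_+[\varphi r^\top].$$

Thus $\mathcal R(0)$ is the risk of the frozen surrogate. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|_{\rm op}$ is the spectral norm.

### 3.2 Update and Normal Equations

Given $\gamma\in(0,1]$ and $\lambda>0$, BROC sets $G_0=C_0=0$, computes

$$G_s=\gamma G_{s-1}+\frac1{m_s}\sum_{j\in S_s}\varphi_{s,j}\varphi_{s,j}^\top,\qquad C_s=\gamma C_{s-1}+\frac1{m_s}\sum_{j\in S_s}\varphi_{s,j}(r_{s,j}+\varepsilon_{s,j})^\top,$$

and uses the solution $\widehat W$ of $(G_k+\lambda I)\widehat W=C_k$.

Put $A=\sum_s\gamma^{k-s}$, $w_s=\gamma^{k-s}/A$, and $\rho=\lambda/A$. The full-field and sensor averages of a quantity $f$ are

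$$P[f]=\sum_s\frac{w_s}{N_s}\sum_{j=1}^{N_s}f_{s,j},\qquad \widehat P[f]=\sum_s\frac{w_s}{m_s}\sum_{j\in S_s}f_{s,j}.$$

They define three moments and three errors:

$$\begin{aligned}
\Sigma&=P[\varphi\varphi^\top],& K&=P[\varphi r^\top],& \widehat\Sigma&=\widehat P[\varphi\varphi^\top],\\
\Delta^\Sigma&=\widehat\Sigma-\Sigma,& \Delta^K&=\widehat P[\varphi r^\top]-K,& \Xi&=\widehat P[\varphi\varepsilon^\top].
\end{aligned}$$

Let $W$ be the matrix that BROC would compute from complete, noiseless readings. Unrolling the recursion and dividing by $A$ gives

$$(\Sigma+\rho I)W=K,\qquad(\widehat\Sigma+\rho I)\widehat W=K+\Delta^K+\Xi.\tag{1}$$

## 4 GUARANTEES

Let $\mu=\rho+\lambda_{\min}(\Sigma)$ and $\widehat\mu=\rho+\lambda_{\min}(\widehat\Sigma)$. Both are at least $\rho>0$. Following the source, define

$$\mathsf S=\langle W,\Sigma W\rangle+2\rho\|W\|^2,\qquad
\eta=\frac{\|\Delta^K\|+\|\Xi\|}{\widehat\mu}+\frac{\|\Delta^\Sigma\|_{\rm op}\|K\|}{\widehat\mu\,\mu},$$

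$$d_K=\|K^+-K\|,\qquad d_\Sigma=\|\Sigma^+-\Sigma\|_{\rm op},\qquad\zeta=\|K^+-\Sigma^+W\|.$$

The certificate is the inequality

$$\mathcal R(0)-\mathcal R(\widehat W)\ \ge\ \mathsf S-2\|W\|d_K-\|W\|^2d_\Sigma-2\eta\zeta-\|\Sigma^+\|_{\rm op}\,\eta^2.\tag{2}$$

Here $\mathsf S$ is the gain of $W$ on the past fields. The next two terms are the cost of moving from the past to the future. The last two are the cost of using $\widehat W$ in place of $W$.

Theorem 1 establishes (2) for every sensor layout and every noise realization. Theorem 2 replaces $\eta$ by an explicit bound under uniform sensing and sub-Gaussian noise. Corollary 1 recovers the high-probability statement in the form given by the source. Appendix A contains these statements and their complete proofs.

## 5 DISCUSSION

Table 1 compares the two proofs.

Table 1: Tools used at each step.

| Step | Source | This paper |
|---|---|---|
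| Bound on $\widehat W-W$ | Resolvent identity | Subtraction in (1) |
| Risk comparison | Quadratic expansion | The same expansion |
| Bound on $\Delta^\Sigma$ | Matrix Bernstein inequality | Lemma 1, after pairing |
| Bound on $\Delta^K$ | Scalar Bernstein inequality, union over entries | Lemma 1, after pairing |
| Bound on $\Xi$ | Sub-Gaussian tails, union over entries | Lemma 1 |
| Sampling without replacement | Matrix comparison theorem | Pairing (Lemma 2) |
| Dependent blocks | Union over blocks | Convexity |

The saving in the deterministic part is modest, since the original argument was already short. The main saving is in the probabilistic part. The source's proof of that part is brief because it imports its concentration results, and the cited proof of the matrix Bernstein inequality rests on Lieb's concavity theorem. Two one-paragraph proofs replace all of this imported material.

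The constants in (2) are attained (Appendix A.3). We have not optimized those in Theorem 2. The source leaves the universal constant in its sampling bounds unspecified, and our proof shows that it can be taken to be $4$. Nothing here depends on the source's other theorems or on its experiments.

## 6 CONCLUSION

Both forms of the BROC certificate follow from the normal equations and one estimate for sums of independent sub-Gaussian vectors. Treating sampling error as a form of noise removes the need for matrix concentration and gives dimension-free sampling bounds.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A THEORETICAL DETAILS

### A.1 Notation and sensing model

We suppress the source's decision index $t$ and horizon index $h$. Our $W$ is its $W_t^F$, our $\mu$ is its $\mu_t^F$, and our $w_s$ is its $\alpha_{t,s}/A_t$. A real random variable $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{u\xi}\le e^{\sigma^2u^2/2}$ for all real $u$.

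The high-probability results use the hypotheses of the source's Corollary 2.

**Assumption 1.** The clean fields and the update schedule are fixed by conditioning, so $k$, $w_s$, $m_s$, $\varphi_{s,j}$, and $r_{s,j}$ are deterministic. Moreover:

1. $\|\varphi_{s,j}\|\le L_\varphi$ and $\|r_{s,j}\|\le L_r$ for all $s,j$.
2. Each $S_s$ is uniform among the subsets of size $m_s$. Different sets may be dependent.
3. Given all the sets, the vectors $\varepsilon_{s,j}$ are independent and have centered $\sigma$-sub-Gaussian coordinates. Coordinates of the same vector may be dependent.

### A.2 Statements

**Theorem 1** (Theorem 7 of the source). *Inequality (2) holds for all sensor sets, all noise values, and every future field with finite second moments.*

For $\delta\in(0,1)$, put

$$\ell=\log\frac6\delta,\qquad B=\sum_sw_s\sqrt{\frac1{m_s}-\frac1{N_s}},\qquad V=\sum_s\frac{w_s^2}{m_s},$$

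and define the radii

$$e_\Sigma=4L_\varphi^2B\sqrt\ell,\qquad e_K=4L_\varphi L_rB\sqrt\ell,\qquad e_\Xi=2\sigma L_\varphi\sqrt{qV\ell}.\tag{3}$$

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$,*

$$\|\Delta^\Sigma\|_{\rm op}\le\|\Delta^\Sigma\|\le e_\Sigma,\qquad\|\Delta^K\|\le e_K,\qquad\|\Xi\|\le e_\Xi.\tag{4}$$

*On this event, (2) holds for every future field with $\eta$ replaced by*

$$\overline\eta=\frac{e_K+e_\Xi}{\underline\mu}+\frac{e_\Sigma L_\varphi L_r}{\underline\mu\,\mu},\qquad\text{where}\quad\underline\mu=\rho+\max\{\lambda_{\min}(\Sigma)-e_\Sigma,0\}.\tag{5}$$

**Corollary 1** (Corollaries 2 and 3 of the source). *Let $F(x)=\sqrt x+x$ and $c=4$. Theorem 2 remains true when the radii (3) are replaced by*

$$\begin{aligned}
\epsilon_\Sigma&=cL_\varphi^2\sum_sw_sF\!\left(\frac{\log(6dk/\delta)}{m_s}\right),\\
\epsilon_K&=cL_\varphi L_r\sqrt{dq}\sum_sw_sF\!\left(\frac{\log(6dqk/\delta)}{m_s}\right),\\
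\epsilon_\Xi&=\sigma L_\varphi\sqrt{2dqV\log(6dq/\delta)}.
\end{aligned}$$

### A.3 Deterministic certificate

*Proof of Theorem 1.* Let $E=\widehat W-W$. Subtracting the equations in (1) gives

$$(\widehat\Sigma+\rho I)E=\Delta^K+\Xi-\Delta^\Sigma W.$$

The left side has norm at least $\widehat\mu\|E\|$, and likewise $\|K\|\ge\mu\|W\|$. Hence $\|E\|\le\eta$.

By (1), $\mathsf S=\langle W,2K-\Sigma W\rangle$. Expanding the square in $\mathcal R$ and applying Cauchy–Schwarz therefore gives

$$\begin{aligned}
\mathcal R(0)-\mathcal R(W)&=\langle W,\,2K^+-\Sigma^+W\rangle&&\ge\ \mathsf S-\|W\|\,(2d_K+d_\Sigma\|W\|),\\
\mathcal R(W)-\mathcal R(\widehat W)&=\langle E,\,2(K^+-\Sigma^+W)-\Sigma^+E\rangle&&\ge\ -\eta\,(2\zeta+\|\Sigma^+\|_{\rm op}\,\eta).
\end{aligned}$$

The sum of these two lines is (2). □

**An equality case.** This example is not needed for the proofs. Take $k=q=1$, $\lambda=3/8$, and four locations with $(z,r)=\pm(\tfrac12,4),\ \pm(1,0)$. Observe the first two with noise $\pm1$, and let the future field be uniform on $\pm(1,0)$. Then $W=(0,1)^\top$, $\widehat W=(0,4)^\top$, and $\eta=3$. Inequality (2) becomes the equality $-16=\tfrac{11}8-2-\tfrac38-6-9$. So none of its four penalty coefficients can be lowered while the others are kept fixed.

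### A.4 One estimate for noise and sampling

The function $\psi(X)=\exp(\|X\|^2/4)$ is convex. We say that a random matrix $X$ *has scale* $\tau>0$ if

$$\mathbb E\,\psi(X/\tau)\le\sqrt2.$$

Scale $0$ means that $X=0$ almost surely. A matrix that has scale $\tau$ also has every larger scale.

**Lemma 1.** *Let $x_1,\dots,x_n$ be fixed vectors of a common dimension. Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent random vectors with $\sigma$-sub-Gaussian coordinates. Then $X=\sum_ix_i\xi_i^\top$ has scale $\tau=\sigma\big(p\sum_i\|x_i\|^2\big)^{1/2}$.*

*Proof.* Put $v_a=\sigma^2\sum_ix_{i,a}^2$. Rows with $v_a=0$ vanish almost surely, and we discard them. Independence gives $\mathbb Ee^{uX_{ab}}\le e^{v_au^2/2}$ for each entry. Let $g$ be an independent standard Gaussian variable. Integrating $\exp(gX_{ab}/\sqrt{2v_a})$ in the two possible orders gives

$$\mathbb E\exp\frac{X_{ab}^2}{4v_a}=\mathbb E\exp\frac{gX_{ab}}{\sqrt{2v_a}}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

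The weights $v_a/\tau^2$ sum to one over all entries $(a,b)$. By convexity of the exponential,

$$\mathbb E\,\psi(X/\tau)\le\sum_{a,b}\frac{v_a}{\tau^2}\,\mathbb E\exp\frac{X_{ab}^2}{4v_a}\le\sqrt2.\qquad\square$$

**Lemma 2.** *Let $f_1,\dots,f_N$ be matrices with $\|f_j\|\le L$ and mean $\bar f$. Let $\bar f_S$ be their mean over a uniform subset $S$ of size $m\ge1$. Then $\bar f_S-\bar f$ has scale $\tau=2L\sqrt{1/m-1/N}$.*

*Proof.* If $\tau=0$ the claim is immediate, so assume $L>0$ and $m<N$. Write $S=\{\pi(1),\dots,\pi(m)\}$ for a uniform permutation $\pi$. With $n=\min\{m,N-m\}$, pair $n$ observed locations with $n$ unobserved ones by setting

$$x_i=\frac{N-m}{nN}\big(f_{\pi(i)}-f_{\pi(m+i)}\big),\qquad D=\sum_{i=1}^nx_i.$$

Since $nN\ge m(N-m)$, we have $\sum_i\|x_i\|^2\le4L^2(N-m)^2/(nN^2)\le\tau^2$. Swapping positions $i$ and $m+i$ preserves the law of $\pi$ and changes the sign of $x_i$ alone. Thus $D$ has the law of $\sum_i\xi_ix_i$, where the $\xi_i$ are fair signs independent of each other and of $\pi$. Such signs are $1$-sub-Gaussian because $\cosh u\le e^{u^2/2}$. Regard each $x_i$ as a vector and apply Lemma 1 with $p=1$, conditionally on $\pi$. This shows that $D$ has scale $\tau$. Given $S$, each $\pi(i)$ is uniform on $S$ and each $\pi(m+i)$ is uniform on its complement, so

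$$\mathbb E[D\mid S]=\frac{N-m}N\big(\bar f_S-\bar f_{S^c}\big)=\bar f_S-\bar f.$$

Jensen's inequality now gives $\mathbb E\,\psi\big((\bar f_S-\bar f)/\tau\big)\le\mathbb E\,\psi(D/\tau)\le\sqrt2$. □

### A.5 High-probability certificate

*Proof of Theorem 2.* Scales add under arbitrary dependence. Indeed, if $X_s$ has scale $\tau_s>0$ and $\tau=\sum_s\tau_s$, then convexity gives

$$\mathbb E\,\psi\Big(\frac1\tau\sum_sX_s\Big)\le\sum_s\frac{\tau_s}\tau\,\mathbb E\,\psi(X_s/\tau_s)\le\sqrt2,$$

and summands of scale $0$ can be dropped.

We have $\|\varphi\varphi^\top\|\le L_\varphi^2$ and $\|\varphi r^\top\|\le L_\varphi L_r$. Applying Lemma 2 to each block and adding with weights $w_s$ shows that $\Delta^\Sigma$ has scale $2L_\varphi^2B$ and $\Delta^K$ has scale $2L_\varphi L_rB$. Next, condition on the sensor sets and apply Lemma 1 to the vectors $(w_s/m_s)\varphi_{s,j}$ and $\varepsilon_{s,j}$, for $j\in S_s$. This shows that $\Xi$ has scale $\sigma L_\varphi\sqrt{qV}$.

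By Markov's inequality, any $X$ of scale $\tau$ satisfies

$$\Pr\big(\|X\|>2\tau\sqrt\ell\big)\le\sqrt2\,e^{-\ell}<\delta/3.$$

Applying this to the three matrices proves (4).

On that event, every unit vector $v$ satisfies $v^\top\widehat\Sigma v\ge\max\{\lambda_{\min}(\Sigma)-e_\Sigma,0\}$, so $\widehat\mu\ge\underline\mu$. Together with $\|K\|\le L_\varphi L_r$, this gives $\eta\le\overline\eta$. The right side of (2) is nonincreasing in $\eta\ge0$, so Theorem 1 completes the proof. □

*Proof of Corollary 1.* Each logarithm in the corollary is at least $\ell$. Also $F(x)\ge\sqrt x$, $B\le\sum_sw_s/\sqrt{m_s}$, and $2dq\ge4q$. Hence $e_\Sigma\le\epsilon_\Sigma$, $e_K\le\epsilon_K$, and $e_\Xi\le\epsilon_\Xi$. Enlarging the radii preserves (4) and can only increase $\overline\eta$ in (5). □
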